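\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\def\Pr{\mathbb{P}}
\def\tP{\tilde{\mathbb{P}}}
\def\tE{\tilde E}
\def\cF{\mathcal{F}}
\def\cR{\mathcal{R}}
\def\Vad{V_{\rm ad}}
\def\qed{\hfill$\Box$\medbreak}

\begin{document}

\noindent
DATA VOLUME AND POWER OF MULTIPLE TESTS WHEN NULLS CAN BE ABANDONED
EARLY

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

Suppose false nulls differ from true nulls by a small amount $\delta$,
and each null can be replicated at most $k=o(\delta^{-2})$ times. If
every null gets all $k$ replications, one trustworthy rejection is
known to require a number of nulls $N_*$ that is exponential in
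$1/(k\delta^2)$, and a data volume $V_*=kN_*$. We ask how much of this
volume can be saved by abandoning unpromising nulls early. We show
that (1) for i.i.d.\ observations with any distribution, conditioning
on a permutation invariant event of probability $r$ multiplies the
mean of a stopping time by at most $1+\ln(1/r)$, so that the data
volume alone provides a valid and asymptotically sharp correction for
multiplicity; (2) under an exponential moment condition, the minimum
volume over all adaptive designs is $(1+o(1))V_*/(2\ln N_*)$ if
$k\delta\to\infty$, and, for nonlattice models, an explicit multiple
of $N_*$ if $k\delta$ has a finite positive limit; and (3) when
$k\delta\to\infty$, an average of $ck/\ln N_*$ replications per null
retains asymptotically the fraction $1-e^{-c}$ of the attainable
power, and no more.

\section{Introduction}
In a large screening study, each experimental unit may tolerate only a
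limited number $k$ of measurements. If the difference $\delta$ between
false and true nulls is so small that $k\delta^2$ is close to 0, a
typical false null cannot be recognized. One can then only examine
many units and wait for one whose data are exceptionally convincing.
\citet{chi} measured the cost of doing so by the data volume, that is,
the total number of observations. With $R$ the number of rejections
and $R_0$ the number of false ones, his criterion for the data
$\boldsymbol X$ is
\begin{align}
  \Pr\bigl(\inf E[R_0/R\mid R>0,\boldsymbol X]\le\alpha\bigr)\ge p,
  \label{eq:crit}
\end{align}
where the infimum is over testing procedures. This is a conditional
form of control of the positive false discovery rate (pFDR) of
\citet{storey}. For the fixed design, which replicates every null $k$
times, Chi found the least number of nulls $N_*$ and the least volume
$V_*=kN_*$ that meet \eqref{eq:crit}.

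A limit on the number of measurements, however, does not oblige one to
take all of them. Nearly all of $V_*$ is spent on nulls that fell
behind long before their last replication. This suggests two
questions. First, what is the minimum volume if nulls can be dropped,
resumed and interleaved at will, subject to the same limit $k$? The
obvious bounds are of orders $N_*$ and $kN_*$, according as a null
costs one observation or $k$. Second, how much power is lost for a
given saving?

Adaptive search is well understood when there is no limit $k$.
\citet{lai} showed that a CUSUM rule, based on the likelihood ratio of
false to true nulls, is optimal. \citet{malloy} determined the cost of
search up to a constant factor, and showed that fixed designs lose a
factor of order $\ln(1/a)$ as the fraction $a$ of false nulls tends to
0. For fixed $a$ their lower bound is of order $\delta^{-2}$, far
below the volumes that occur here. \citet{jamieson} and \citet{lin}
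bound the cost of rejecting most or all false nulls in a finite
family, again with unlimited replication. The closest formulation to
ours is that of \citet{schmit}. They impose a limit $k$ in order to
compute an optimal search by dynamic programming, and show that its
effect vanishes as $k\to\infty$ in a fixed model. They also propose,
as a heuristic, to compare each null with the effect size that would
just reach significance at a chosen horizon. Our optimal rule rests on
the same idea. We determine the value of the problem in the opposite
regime, where the limit $k$ is what makes the search hard.

The key to the lower bound is an inequality for stopping times that
requires no assumption on the distributions. We have not found it in
the literature. It also has a use outside the Bayesian model. An
investigator who discards unpromising experiments may leave no record
of how many were started. \citet{mccloskey} correct for unreported
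attempts by modeling the investigator's incentives. Our inequality
gives a correction that holds for every way of abandoning experiments
and depends only on $k$ and the data volume.

Section \ref{sec:setup} sets up the model. Section \ref{sec:general}
gives the inequality and its consequences. Sections \ref{sec:mod} and
\ref{sec:large} find the minimum volume for
$\delta^{-1}\ll k\ll\delta^{-2}$ and for $k$ of order $\delta^{-1}$,
respectively. Section \ref{sec:power} treats power, and Section
\ref{sec:summary} contains remarks. All proofs are in the Appendix.

\section{Preliminaries} \label{sec:setup}
We use the random effects model of \citet{chi}. Let $\eta_i$ be the
indicator that the null $H_i$ is false. The vectors
$(\eta_i,X_{i1},\ldots,X_{ik})$ are i.i.d., with $\Pr(\eta_i=1)=a$.
Given $\eta_i$, the $X_{ij}$ are i.i.d.\ with density $f_0$ if
$\eta_i=0$ and $f_a$ if $\eta_i=1$. The two laws are mutually
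absolutely continuous. The numbers $a,\alpha,p\in(0,1)$ are fixed,
with $a+\alpha<1$. Put
$$
Q=(1/a-1)(1/\alpha-1),\qquad b=\ln Q>0.
$$

At each step, a \emph{design} either stops or takes the next
observation on a null that has had fewer than $k$. The choice may
depend on all data seen so far and on independent randomization. Let
$\tau_i$ be the final number of observations on $H_i$. The design does
not enter the posterior, so $\Pr(\eta_i=0\mid\boldsymbol X)\le\alpha$
if and only if
$$
\sum_{j\le\tau_i}\ln\frac{f_a(X_{ij})}{f_0(X_{ij})}\ge b.
$$
In this case we call $H_i$ a \emph{finding}. The infimum in
\eqref{eq:crit} is the smallest posterior probability of a null.
Hence \eqref{eq:crit} says that there is a finding with probability at
least $p$.

Let $\Pi(N,V)$ be the supremum of the probability of a finding over
designs that use only $H_1,\ldots,H_N$ and always have
$\sum_i\tau_i\le V$. Let $\Vad$ be the least $V$ for which some such
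design, with any $N$, meets \eqref{eq:crit}.

For a single null we omit the index $i$. We write $\Pr_0$ and $\Pr_a$
for the laws under $f_0$ and $f_a$, and $\Pr=(1-a)\Pr_0+a\Pr_a$, with
expectations $E_0$, $E_a$ and $E$. Let
$\cF_n=\sigma(X_1,\ldots,X_n)$, the sequence being continued beyond
$k$ when convenient. A \emph{rule} is a possibly randomized stopping
time with values in $\{0,\ldots,k\}$. Let $T$ be the first time the
log-likelihood ratio is at least $b$, and let $q$ be the probability
that it is at least $b$ at time $k$. Thus $q$ is the quantity
$p_{k,\delta}(\alpha)$ of \citet{chi}, and as $q\to0$,
\begin{align}
  N_*\sim\frac1q\ln\frac1{1-p},\qquad V_*=kN_*. \label{eq:fixed}
\end{align}

\section{Statement of main results}
Throughout, $g(r)=r\ln(e/r)$ and $g(0)=0$. The function $g$ is
increasing on $[0,1]$.

\subsection{Data volume for arbitrary distributions}
\label{sec:general}
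\begin{theorem} \label{thm:ineq}
  Let $X_1,\ldots,X_k$ be i.i.d.\ in any measurable space. For
  $1\le n\le k$, let $A_n\in\cF_n$ be invariant under permutations of
  $X_1,\ldots,X_n$, and let $r=\Pr(\bigcup_nA_n)$. Then for every
  rule $\tau$,
  \begin{align}
    E\Bigl[\tau;\ \bigcup_{n\ge\tau}A_n\Bigr]\le g(r)\,E\tau.
    \label{eq:ineq}
  \end{align}
  In particular, if $A\in\cF_k$ is permutation invariant and
  $\Pr(A)>0$, then
  $$
  E[\tau\mid A]\le\Bigl(1+\ln\frac1{\Pr(A)}\Bigr)E\tau.
  $$
\end{theorem}

The bound does not involve $k$. Invariance is essential: if $A$
depends on $X_1$ alone, and $\tau$ equals $k$ on $A$ and 1 elsewhere,
then $E[\tau\mid A]/E\tau\to1/\Pr(A)$ as $k\to\infty$.

The first consequence does not use the random effects model.

\begin{cor} \label{cor:bonf}
  Let the data for different nulls be independent. For each true
  $H_i$, suppose $X_{i1},\ldots,X_{ik}$ are i.i.d.\ and $P_i$ is a
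  valid $p$-value that is a symmetric function of them. Then, under
  any design with volume at most $V$, for $0<\epsilon\le1$,
  $$
  E\,\#\{i: H_i\text{ is true},\ \tau_i=k,\ P_i\le\epsilon\}
  \le\frac Vk\,\epsilon\ln\frac e\epsilon.
  $$
  Hence rejecting the fully replicated nulls with
  $P_i\ln(e/P_i)\le\alpha k/V$ controls the familywise error rate at
  level $\alpha$, however many nulls were started.
\end{cor}

The factor $\ln(e/\epsilon)$ cannot be reduced asymptotically, even
for the $z$-test.

\begin{prop} \label{prop:sharp}
  Let all $X_{ij}$ be i.i.d.\ $N(0,1)$, and let $P_i$ be the one-sided
  $p$-value of the mean of $X_{i1},\ldots,X_{ik}$. Suppose
  $\epsilon\to0$, $\ln(1/\epsilon)=o(k)$ and
  $Vg(\epsilon)/k\to\lambda\in(0,\infty)$. Then some design with
  volume at most $V$ yields a fully replicated null with
  $P_i\le\epsilon$ with probability at least $1-e^{-\lambda}-o(1)$.
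\end{prop}

The error rate of the procedure in Corollary \ref{cor:bonf} can
therefore approach $1-e^{-\alpha}$, as does that of the ordinary
Bonferroni procedure for many independent tests.

The second consequence is a nonasymptotic bound on $\Vad$.

\begin{cor} \label{cor:gamma}
  Let $f_0$, $f_a$ and $k$ be arbitrary. For $s\in\{0,a\}$ and every
  rule $\tau$,
  \begin{align}
    \Pr_s(T\le\tau)\le\Gamma_sE_s\tau,\quad\text{where }\
    \Gamma_s=\sum_{n\ge1}\frac{g(\Pr_s(T\le n\wedge k))}{n(n+1)}.
    \label{eq:gamma}
  \end{align}
  Moreover, $\Vad\ge p/\Gamma_a$.
\end{cor}

\subsection{Minimum data volume when $k\delta\to\infty$}
\label{sec:mod}
We measure the difference between the densities by
$\delta^2=\mathrm{Var}_0\ln(f_a/f_0)(X_1)$, and take limits along a
sequence of models with $\delta\to0$. Put
$$
Z_j=\frac1\delta\ln\frac{f_a(X_j)}{f_0(X_j)},\quad
S_n=\sum_{j\le n}Z_j,\quad \psi(s)=\ln E_0e^{sZ_1},\quad
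x=\frac b\delta.
$$
Then $T=\inf\{n:S_n\ge x\}$ and $q=\Pr(S_k\ge x)$.

\paragraph{Assumption 1.} For some $s_0>0$,
$\sup_\delta E_0e^{s_0|Z_1|}<\infty$.
\medskip

This holds in an exponential family if $f_0=f_{\theta_0}$,
$f_a=f_\theta$ and $\theta\to\theta_0$, where $\theta_0$ is an
interior natural parameter with nonsingular information
$I(\theta_0)$. In that case
$\delta^2=(\theta-\theta_0)^TI(\theta_0)(\theta-\theta_0)$. The
assumption asks for more moments than the general theorem of
\citet{chi}, but it lets us cover the whole range
\begin{align}
  k\delta\to\infty,\qquad k\delta^2\to0. \label{eq:range}
\end{align}

Let $t$ solve $\psi'(t)=x/k$. For $h\ge0$, define
\begin{align}
  W_n=tS_n-n\psi(t),\quad \zeta_h=\inf\{n\ge1:W_n\le-h\},\quad
  \tau^h=\zeta_h\wedge T\wedge k. \label{eq:rule}
\end{align}
Here $W_n$ is the log-likelihood ratio against $f_0$ of the density
proportional to $f_0\,(f_a/f_0)^{t/\delta}$. Since
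$t/\delta\to\infty$, this alternative is much farther from $f_0$ than
any false null is. Under \eqref{eq:range}, $\psi(t)/t\sim x/(2k)$. So
$\tau^0$ abandons a null as soon as its evidence has accumulated at
about half the pace needed to reach $b$ at time $k$, or less.

The natural unit for the mean number of replications is
$$
k_0=2(k\delta/b)^2.
$$

\begin{prop} \label{prop:one}
  Under Assumption 1 and \eqref{eq:range}, $k_0\sim k/\ln N_*$ and,
  uniformly over rules,
  \begin{align}
    \Pr(T\le\tau)\le(2+o(1))\,q\,\bigl(1-e^{-E\tau/k_0}\bigr).
    \label{eq:one}
  \end{align}
  For each fixed $h\ge0$, the rule $\tau^h$ attains equality in
  \eqref{eq:one}, and $E\tau^h/k_0\to h$.
\end{prop}

The error in \eqref{eq:one} is relative, even for rules with
$E\tau=o(k_0)$. These are the rules that minimize the volume, and it
is for them that Theorem \ref{thm:ineq} is needed.

\begin{theorem} \label{thm:mod}
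  Under Assumption 1 and \eqref{eq:range},
  \begin{align}
    \Vad\sim\frac{k\delta^2}{b^2}\,V_*\sim\frac{V_*}{2\ln N_*},
    \label{eq:Vad}
  \end{align}
  and this is attained by applying $\tau^0$ to one null after another.
  More generally, for $0<\lambda<\infty$,
  \begin{align}
    2Nq\bigl(1-e^{-V/(Nk_0)}\bigr)\to\lambda
    \quad\text{implies}\quad \Pi(N,V)\to1-e^{-\lambda}.
    \label{eq:NV}
  \end{align}
\end{theorem}

Formula \eqref{eq:NV} shows how nulls can be exchanged for
observations. About $N_*/2$ nulls are needed whatever the volume. With
the same $N_*$ nulls as the fixed design, the least volume is
asymptotic to $(2\ln2)\Vad$.

For $f_0=N(0,1)$ and $f_a=N(\delta,1)$, combining \eqref{eq:Vad} with
Corollary 3.2 of \citet{chi} gives
$$
\Vad\sim\ln\frac1{1-p}\,\sqrt{\frac{2\pi\alpha(1-\alpha)}{a(1-a)}}\,
\frac{k^{3/2}\delta}{b}\exp\Bigl\{\frac{b^2}{2k\delta^2}\Bigr\}.
$$

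\subsection{Minimum data volume when $k$ is of order $1/\delta$}
\label{sec:large}
In this case most nulls are abandoned after a bounded number of
observations, and the constant depends on the model.

\paragraph{Assumption 2.} $k\delta\to\kappa\in(0,\infty)$. Under
$\Pr_0$, $Z_1$ converges in law to a nonlattice variable $Z^\circ$
with cumulant generating function $\psi_\circ$. There are $0<t_0<s_1$
such that $\psi_\circ'(t_0)=b/\kappa$ and
$\sup_\delta E_0e^{s_1Z_1}<\infty$.
\medskip

For a shift in a normal mean or an increase in a Gamma scale, this
holds for every $\kappa$. Let $S_n^\circ$ be a random walk with steps
distributed as $Z^\circ$. Let $\tilde S_n^\circ$ be the walk whose
step law is that of $Z^\circ$ tilted by $e^{t_0z-\psi_\circ(t_0)}$.
Put
$$
L=\exp\Bigl\{-\sum_{n\ge1}\frac1nE\min\bigl(1,
e^{t_0S_n^\circ-n\psi_\circ(t_0)}\bigr)\Bigr\},\qquad
\rho=E\exp\Bigl\{-t_0\inf_{n\ge0}\tilde S_n^\circ\Bigr\}.
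$$
The first constant is the $L$-number of \citet{lorden} for the two
step laws.

\begin{theorem} \label{thm:large}
  Under Assumptions 1 and 2, uniformly over rules,
  \begin{align}
    \Pr(T\le\tau)\le(\rho L+o(1))\,q\,E\tau, \label{eq:one2}
  \end{align}
  with equality for $\tau^0$. Moreover, $\Vad\sim N_*/(\rho L)$, and
  this is attained by applying $\tau^0$ to one null after another.
\end{theorem}

Here $\ln N_*$ is of order $k$, so the saving is again a factor of
order $\ln N_*$. For normal means, $t_0=b/\kappa$. With $\Phi$ the
standard normal distribution function, the definition of $L$ and the
identity of \citet{spitzer} for the maximum of a random walk give
$$
\rho L=\exp\Bigl\{\sum_{n\ge1}\frac1n\Bigl[\tfrac12e^{-nt_0^2/2}
-\Phi(-t_0\sqrt n)-2\Phi(-t_0\sqrt n/2)\Bigr]\Bigr\}.
$$

\subsection{Asymptotics of power} \label{sec:power}
Consider procedures that apply to each null separately a rule $\tau$
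and a rejection event $\cR$ determined by time $\tau$. The power is
$\Pr_a(\cR)$, and the pFDR is $\Pr(\eta=0\mid\cR)$ \citep{storey}. Our
benchmark is the thresholding procedure for the fixed design. Its
power is ${\rm power}^*=\Pr_a(S_k\ge x)\sim(1-\alpha)q/a$.

\begin{theorem} \label{thm:power}
  Let Assumption 1 and \eqref{eq:range} hold, and fix $c>0$. Among
  procedures with $E\tau\le ck_0$, the supremum of the power is
  asymptotic to
  \begin{enumerate}
  \item[(a)] $2(1-e^{-c})\,{\rm power}^*$, if only findings may be
    rejected;
  \item[(b)] $e(1-e^{-c})\,{\rm power}^*$, if it is only required that
    ${\rm pFDR}\le\alpha$.
  \end{enumerate}
\end{theorem}

Under either requirement, an average of $3k/\ln N_*$ replications per
null retains 95\% of the limiting power as $c\to\infty$. In (b) the
level $\alpha$ must hold for every $(\delta,k)$. If it need hold only
in the limit, no optimum exists even for the fixed design
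\citep[Proposition 3.3]{chi}.

\section{Summary and remarks} \label{sec:summary}
The exponential cost of having too few replications per null persists
under every adaptive design. In the range \eqref{eq:range}, the best
design saves a factor $2\ln N_*$, whatever the model. The logarithm
comes from abandoning poor nulls, and the factor 2 from stopping good
ones when they first cross the threshold.

Informally, a finding carries about $\ln N_*$ units of information,
and symmetry spreads them evenly over its $k$ observations. About
$k/\ln N_*$ observations are therefore needed to tell a future finding
from an ordinary null. Theorem \ref{thm:ineq} is an exact form of this
statement.

The asymptotic formulas assume that $f_0$, $f_a$ and $a$ are known and
that the data can be inspected after every observation. We have not
determined the constants for designs with a bounded number of stages,
for alternatives of unknown direction, or for $k\delta\to0$. Theorem
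\ref{thm:ineq} and Corollary \ref{cor:bonf} remain valid in all these
cases.

\appendix
\refstepcounter{section}
\section*{Appendix: technical details}
We often use Ville's inequality: a nonnegative supermartingale that
starts at $r$ reaches $y>0$ with probability at most $r/y$.

\subsection{Proofs for arbitrary distributions}
The following lemma combines two classical devices, the repetition of
a stopping rule as in \citet{page} and the reversal of time.

\begin{lemma} \label{lem:rev}
  Let $X_1,\ldots,X_k$ be i.i.d. For $0\le j<k$, let
  $\phi_j=\phi_j(X_1,\ldots,X_j)$ be nonnegative and symmetric in its
  arguments. Then for every rule,
  $$
  E\sum_{j<\tau}\phi_j\le E\tau\cdot E\max_{j<k}\phi_j.
  $$
\end{lemma}

\noindent{\it Proof.} By conditioning on the randomization, we may
assume that $\tau$ is nonrandomized and $\tau\ge1$. We may also assume
that the right side is finite. Extend the $X$'s to an i.i.d.\ sequence
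indexed by $\mathbb Z$, and cut it into blocks at the times
$$
\nu_0=0,\qquad
\nu_{l+1}=\nu_l+\tau(X_{\nu_l+1},X_{\nu_l+2},\ldots).
$$
The blocks are i.i.d. Let
$Y_v=\max_{j<k}\phi_j(X_v,X_{v-1},\ldots,X_{v-j+1})$. The sequence
$(Y_v)$ is stationary and $k$-dependent, and each term has the law of
$\max_{j<k}\phi_j$. By symmetry,
$\phi_j(X_{\nu_l+1},\ldots,X_{\nu_l+j})\le Y_{\nu_l+j}$. Therefore
$$
\frac1n\sum_{l<n}\ \sum_{j<\nu_{l+1}-\nu_l}
\phi_j(X_{\nu_l+1},\ldots,X_{\nu_l+j})
\le\frac{\nu_n}n\cdot\frac1{\nu_n}\sum_{0\le v<\nu_n}Y_v.
$$
Let $n\to\infty$ and apply the strong law to each of the three
averages. \qed

\noindent{\it Proof of Theorem \ref{thm:ineq}.} Let
$B_j=\bigcup_{n\ge j}A_n$ and $\phi_j=\Pr(B_j\mid\cF_j)$. Each $A_n$
with $n\ge j$ is invariant under permutations of $X_1,\ldots,X_j$, so
$\phi_j$ is symmetric. The $B_j$ decrease, so $\phi_j$ is a
supermartingale in $[0,1]$ with $\phi_0=r$. By Ville's inequality,
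$$
E\max_j\phi_j\le\int_0^1\min(1,r/y)\,dy=g(r).
$$
The left side of \eqref{eq:ineq} is
$$
\sum_{j<k}\Pr(\tau>j,B_\tau)\le\sum_{j<k}\Pr(\tau>j,B_j)
=E\sum_{j<\tau}\phi_j,
$$
so Lemma \ref{lem:rev} gives \eqref{eq:ineq}. For the last claim, take
$A_k=A$ and all other $A_n$ empty. \qed

\noindent{\it Proof of Corollary \ref{cor:bonf}.} Fix the
randomization and the complete data of all nulls other than $H_i$.
Whether the design ever asks for $X_{i,n+1}$ is then determined by
$X_{i1},\ldots,X_{in}$. Thus $\tau_i$ is a randomized rule for $H_i$.
For a true null, Theorem \ref{thm:ineq} gives
$k\Pr(\tau_i=k,P_i\le\epsilon)\le g(\epsilon)E\tau_i$. Now sum over
$i$. \qed

\noindent{\it Proof of Corollary \ref{cor:gamma}.} Fix $n$. For
$j\le n\wedge k$, let $A_j$ be the event that the log-likelihood ratio
at time $j$ is at least $b$, and let the other $A_j$ be empty. Theorem
\ref{thm:ineq}, applied to $\tau\wedge T$, gives
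$$
E_s[T;T\le\tau\wedge n]\le g(\Pr_s(T\le n\wedge k))\,E_s\tau.
$$
Divide by $n(n+1)$ and sum over $n$. Since
$\sum_{n\ge T}T/(n(n+1))=1$, this proves \eqref{eq:gamma}.

As $b>0$, we have $\Pr_0(T\le n)\le\Pr_a(T\le n)$, so
$\Gamma_0\le\Gamma_a$ and $\Pr(T\le\tau)\le\Gamma_aE\tau$. Summing
over the nulls as in the preceding proof, the expected number of
findings is at most $\Gamma_aV$. \qed

\subsection{Proofs for the minimum data volume}
We first derive the results on designs from Proposition
\ref{prop:one} and \eqref{eq:one2}. These are proved in Section
\ref{sec:single}.

\begin{lemma} \label{lem:design}
  {\rm(a)} Let $0\le\beta<1$ and $\gamma\ge0$. If
  $e^{\gamma k}\Pr(T\le\tau)\le\beta+\gamma E\tau$ for all rules, then
  $\Pi(N,V)\le1-(1-\beta)^Ne^{-\gamma V}$.

  {\rm(b)} Let $\cR$ be an event determined by time $\tau$, and let
  $nE\tau\le(1-\epsilon)V$. Apply $\tau$ to $n$ nulls in turn,
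  stopping if the volume reaches $V$. Then $\cR$ is observed for some
  null with probability at least $1-e^{-n\Pr(\cR)}-k/(\epsilon^2V)$.
\end{lemma}

\noindent{\it Proof.} (a) Define $U_k=\mathbf1\{T>k\}$ and, for $n<k$,
$$
U_n=\min\bigl(\mathbf1\{T>n\},\ e^\gamma E[U_{n+1}\mid\cF_n]\bigr).
$$
By backward induction, $U_0=\min_\tau E[e^{\gamma\tau};T>\tau]$. Also
$$
E[e^{\gamma\tau};T>\tau]\ge1+\gamma E\tau-e^{\gamma k}\Pr(T\le\tau)
\ge1-\beta.
$$
Now run any design. Let $n_i$ be the current number of observations on
$H_i$, and let $U^{(i)}$ be the process $U$ for that null. The nulls
are independent, so the conditional law of the next observation on
$H_i$ depends only on the earlier ones on $H_i$. Hence
$e^{\gamma\sum n_i}\prod_{i\le N}U^{(i)}_{n_i}$ is a submartingale.
Its initial value is at least $(1-\beta)^N$. Its final value is at
most $e^{\gamma V}$, and is 0 if there is a finding. This proves (a).

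(b) The sum of $n$ independent copies of $\tau$ has variance at most
$nkE\tau\le kV$. By Chebyshev's inequality it exceeds $V$ with
probability at most $k/(\epsilon^2V)$. \qed

\noindent{\it Proof of the formulas for $\Vad$ in Theorems
\ref{thm:mod} and \ref{thm:large}.} Let $\gamma_0=2q/k_0$ in the first
theorem and $\gamma_0=\rho Lq$ in the second. In both,
$\Pr(T\le\tau)\le(1+o(1))\gamma_0E\tau$ uniformly, with equality for
$\tau^0$. By \eqref{eq:basic}, \eqref{eq:q0} and \eqref{eq:q} below,
$\gamma_0k=O(q\ln(1/q))\to0$.

Lemma \ref{lem:design}(a), with $\beta=0$ and
$\gamma=(1+\epsilon)\gamma_0$, gives
$(1+\epsilon)\gamma_0\Vad\ge\ln\frac1{1-p}$ for small $\delta$.
Conversely, suppose $\gamma_0V\to\lambda>\ln\frac1{1-p}$. Then
$k/V\to0$. Apply Lemma \ref{lem:design}(b) to $\tau^0$ and
$\cR=\{T\le\tau^0\}$, with $n=\lfloor(1-\epsilon)V/E\tau^0\rfloor$. A
finding occurs with probability at least
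$1-e^{-(1-\epsilon)\lambda}-o(1)$, which eventually exceeds $p$ if
$\epsilon$ is small. Thus $\gamma_0\Vad\to\ln\frac1{1-p}$, and both
formulas follow from \eqref{eq:fixed}. \qed

\noindent{\it Proof of \eqref{eq:NV}.} Let $c=V/(Nk_0)$. Bound
$1-e^{-y}$ in \eqref{eq:one} by its tangent at $y=c$. For small
$\delta$, Lemma \ref{lem:design}(a) then applies with
$$
\beta=(2+\epsilon)q(1-e^{-c}-ce^{-c}),\qquad
\gamma=(2+\epsilon)qe^{-c}/k_0.
$$
Since $\beta\to0$ and $N\beta+\gamma V\to(1+\epsilon/2)\lambda$, we
get $\limsup\Pi(N,V)\le1-e^{-\lambda}$.

For the converse, note that $2qV/k_0\ge\lambda-o(1)$, so $k/V\to0$.
Pass to a subsequence with $c\to c_\infty\in[0,\infty]$. Fix $h>0$,
and use Lemma \ref{lem:design}(b) with $\tau^h$ and
$n=\min(N,\lfloor(1-\epsilon)V/E\tau^h\rfloor)$. By Proposition
\ref{prop:one},
$$
n\Pr(T\le\tau^h)\sim\lambda\,\frac{1-e^{-h}}{1-e^{-c}}\,
\min\Bigl(1,\frac{(1-\epsilon)c}h\Bigr).
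$$
The limit of the right side tends to $\lambda$ as $\epsilon\to0$ and
$h\to c_\infty$. \qed

\subsection{Proofs for a single null} \label{sec:single}
We prove Proposition \ref{prop:one} (Case I) and \eqref{eq:one2} with
its equality statement (Case II) together. Below, $\delta$ is small,
and $C$ is a constant that may change from line to line. Let $\tP$ be
the i.i.d.\ law with density $e^{W_n}$ relative to $\Pr_0$ on $\cF_n$.
Under $\tP$, $Z_1$ has mean $\mu=x/k$ and variance
$\sigma^2=\psi''(t)$. Put
$$
u=t\sqrt k,\qquad m=\lfloor k/u\rfloor,\qquad K=tx-k\psi(t),\qquad
D=-E_0W_1.
$$
We have $\psi(0)=\psi(\delta)=0$ and $\psi''(0)=1$. By Assumption 1,
$\psi'''$ is uniformly bounded near 0. So, near 0,
\begin{align}
  \psi(s)=s^2/2+O(\delta|s|+|s|^3),\qquad \psi'(s)=s+O(\delta+s^2).
  \label{eq:psi}
\end{align}
In Case I, $\mu\to0$ and $\delta=o(\mu)$. Hence $t\sim\mu$,
$\sigma\to1$, $D\sim t^2/2\sim1/k_0$ and $K\sim x^2/(2k)=k/k_0$. In
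this case we set $\rho=2$.

In Case II, $\psi$ and its derivatives converge to those of
$\psi_\circ$ locally uniformly on $(-s_0,s_1)$, and
$\psi_\circ'(0)=0$. Hence $t\to t_0$, and the step law under $\tP$
converges to that of $\tilde S^\circ$.

In both cases, therefore,
\begin{align}
  t=O(1),\quad \delta=o(t),\quad u\to\infty,\quad \sigma\asymp1,\quad
  \psi(t)\asymp t^2,\quad K\asymp u^2, \label{eq:basic}
\end{align}
and for some fixed $\epsilon_0>0$,
\begin{align}
  \tE e^{\epsilon_0|Z_1|}\le C,\qquad \psi(-\epsilon_0t)\le\psi(t).
  \label{eq:eps}
\end{align}
Let $\bar S_n=\max_{0\le j\le n}S_j$. If $s>0$ and $\psi(s)\ge0$,
Ville's inequality gives
\begin{align}
  \Pr_0(\bar S_n\ge y)\le e^{-sy+n\psi(s)}. \label{eq:ville}
\end{align}
We need the following refinement, of the type of \citet{bahadur}. It
is proved at the end of this section.

\begin{lemma} \label{lem:tail}
  Let $J_n(y)=e^{ty-n\psi(t)}\Pr_0(S_n\ge y)$, and define
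  $\bar J_n(y)$ in the same way with $\bar S_n$. For all $n\ge0$ and
  all $y$,
  $$
  J_n(y)\le\bar J_n(y)\le C/(1+t\sqrt n).
  $$
  If $n\sim k$ and $y-n\mu=o(\sqrt k)$, then
  $J_n(y)\sim1/(\sqrt{2\pi}\sigma u)$ and
  $\bar J_n(y)\sim\rho J_n(y)$.
\end{lemma}

In particular,
\begin{align}
  q_0:=\Pr_0(S_k\ge x)\asymp e^{-K}/u,\qquad
  r:=\Pr_0(T\le k)\sim\rho q_0. \label{eq:q0}
\end{align}
The bounds \eqref{eq:one} and \eqref{eq:one2} are concave in $E\tau$.
It therefore suffices to treat nonrandomized rules with $\tau\ge1$.
All error terms below are uniform over such rules.

\medskip\noindent{\it Step 1: reduction to $\Pr_0$.} By Lemma
\ref{lem:tail},
$$
\Pr_a(S_k\ge x)-Qq_0=\int_x^\infty\delta e^{\delta y}\Pr_0(S_k\ge y)\,dy
\le\frac{C\delta q_0}{t-\delta}=o(q_0).
$$
Since $1-a+aQ=(1-a)/\alpha$, it follows that
\begin{align}
  \Pr_a(S_k\ge x)\sim Qq_0,\qquad q\sim(1-a)q_0/\alpha. \label{eq:q}
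\end{align}
Thus $\ln N_*\sim K$, which gives $k_0\sim k/\ln N_*$ in Case I.

Next, $\Pr_a(T\le\tau)=E_0[e^{\delta S_T};T\le\tau]$. Here
$e^{\delta S_T}\ge Q$, and $e^{\delta S_T}\le Qe^{\sqrt\delta}$ unless
$Z_T>\delta^{-1/2}$. As $\delta\le t$, the exceptional event
contributes at most
$$
Q\sum_{n\le k}E_0[e^{t(S_n-x)};Z_n>\delta^{-1/2}]
\le Qke^{-K}\tP(Z_1>\delta^{-1/2}).
$$
This is $o(r/k)$ by \eqref{eq:eps} and \eqref{eq:q0}, because $k$ and
$u$ are $O(\delta^{-2})$. Hence
\begin{align}
  \Pr_a(T\le\tau)=(Q+o(1))\Pr_0(T\le\tau)+o(r/k). \label{eq:transfer}
\end{align}
Finally, $E_a\tau-E_0\tau=E_0\sum_{j<\tau}(e^{\delta S_j}-1)$. By
Lemma \ref{lem:rev} and Doob's $L^2$ inequality,
$$
\frac{|E_a\tau-E_0\tau|}{E_0\tau}\le E_0\max_{j\le k}|e^{\delta S_j}-1|
\le2\bigl(e^{k\psi(2\delta)}-1\bigr)^{1/2}\to0.
$$
So $E\tau\sim E_0\tau$. Since $\tau\ge1$ and $kD\to\infty$, the term
$o(r/k)$ in \eqref{eq:transfer} is negligible. It remains to show that
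\begin{align}
  \frac{\Pr_0(T\le\tau)}r\le(1+o(1))\times
  \begin{cases}1-e^{-DE_0\tau}&\text{in Case I},\\
    LE_0\tau&\text{in Case II},\end{cases} \label{eq:goal}
\end{align}
that $\tau^h$ attains equality (with $h=0$ in Case II), and that
$DE_0\tau^h\to h$ in Case I.

\medskip\noindent{\it Step 2: conditional probabilities.} We use two
families of events $B_n$, each with a weight $w$:
\begin{align*}
  \text{(i)}\quad&B_n=\{\textstyle\max_{n\le j\le k}S_j\ge x\},&&w=r;\\
  \text{(ii)}\quad&B_n=\{S_k\ge x+z/t\}\text{ with $z$ fixed},
  &&w=e^{-z}q_0.
\end{align*}
The second is needed in Section \ref{sec:last}. For both,
$\Pr_0(B_n\mid\cF_n)=we^{W_n}G_n$, where, respectively,
$$
G_n=\frac{\bar J_{k-n}(x-S_n)}{\bar J_k(x)},\qquad
G_n=\frac{J_{k-n}(x+z/t-S_n)}{J_k(x)}.
$$
By Lemma \ref{lem:tail}, $G_n\le C$ for $n\le k/2$ and $G_n\le Cu$ for
$n\le k$, with $C$ independent of $z$. Also $G_m\to1$ uniformly on the
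event $\Omega=\{|S_m-m\mu|\le\sqrt k\,u^{-1/4}\}$. For any stopping
time $\tau$, Wald's second identity and Chebyshev's inequality give
\begin{align}
  \tP(\tau>m,\Omega^c)\le\frac{C\sqrt u}k\,\tE(\tau\wedge m)
  \le\frac C{\sqrt u}. \label{eq:wald2}
\end{align}
Consequently
\begin{align}
  \Pr_0(B_m,\tau>m)=w\tE[G_m;\tau>m]=w\,[\tP(\tau>m)+o(1)].
  \label{eq:cond}
\end{align}
By \eqref{eq:ville}, $\Pr_0(T\le m)\le e^{-K-(k-m)\psi(t)}=o(r)$.
Using family (i), we obtain
\begin{align}
  \Pr_0(T\le\tau)\le r\,[\tP(\tau>m)+o(1)]. \label{eq:upper}
\end{align}

\medskip\noindent{\it Step 3: the upper bound in Case I.} Let
$c=DE_0\tau$ and $F=\{\tau\le m\}$. By Wald's identity, the relative
entropy of $\Pr_0$ with respect to $\tP$ on $\cF_{\tau\wedge m}$ is
$DE_0(\tau\wedge m)\le c$. Passing to the partition $\{F,F^c\}$,
$$
c\ge\Pr_0(F)\ln\frac{\Pr_0(F)}{\tP(F)}+\Pr_0(F^c)\ln\Pr_0(F^c).
$$
If $c$ is bounded, then $\Pr_0(F^c)\le c/(mD)\to0$, and so
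\begin{align}
  \tP(\tau>m)\le1-e^{-c}+o(1). \label{eq:kl}
\end{align}
This is trivial if $c\to\infty$. By passing to subsequences, it holds
uniformly. Together with \eqref{eq:upper}, it gives \eqref{eq:goal}
when $c$ is bounded away from 0.

For $c\to0$, by \eqref{eq:gamma} it suffices to prove
$\Gamma_0\sim rD$. Let $r_n=\Pr_0(T\le n)$. The terms of $\Gamma_0$
with $n\ge k$ add up to $g(r)/k\sim rK/k\sim rD$.

For $k/2<n<k$, we have $r_n\le e^{-K-(k-n)\psi(t)}$. These terms add
up to at most
$$
\frac4{k^2}\sum_{j\ge1}(1+K+j\psi(t))e^{-K-j\psi(t)}
\le\frac{Ce^{-K}}k\le\frac{Cru}k=o(rD).
$$

For $n\le k/2$, use \eqref{eq:psi} to fix $s_*>0$ such that
$0\le\psi(s)\le0.6s^2$ on $[t,s_*]$. Taking $s=\min(x/n,s_*)$ in
\eqref{eq:ville} gives $r_n\le e^{-0.4sx}$. Since $g(y)\le Cy^{3/4}$,
$$
g(r_n)\le Ce^{-0.3x^2/n}+Ce^{-0.3s_*x}.
$$
As $x^2/k\to\infty$, the function $n^{-2}e^{-0.3x^2/n}$ is increasing
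for $n\le k/2$. So these terms add up to at most
$Ck^{-1}e^{-0.6x^2/k}+Ce^{-0.3s_*x}$. This is $o(r/k)$, because
$\ln(1/r)\sim x^2/(2k)=o(x)$ and $\ln k=o(x)$. Thus
$\Gamma_0\sim rD$.

\medskip\noindent{\it Step 4: the upper bound in Case II.} Let
$\zeta=\zeta_0$ and $\zeta^+=\inf\{n:W_n>0\}$. The classical formulas
for ladder epochs \citep[Section XII.7]{feller} state that
$$
\tP(\zeta=\infty)=e^{-\sum_n\tP(W_n\le0)/n},\qquad
\Pr_0(\zeta^+=\infty)=\frac1{E_0\zeta}=e^{-\sum_n\Pr_0(W_n>0)/n}.
$$
Let $\omega=E_0e^{W_1/2}$, which has a limit less than 1. Then
$\tP(W_n\le0)+\Pr_0(W_n>0)=E_0\min(1,e^{W_n})\le\omega^n$. By
dominated convergence,
\begin{align}
  \tP(\zeta=\infty)\,\Pr_0(\zeta^+=\infty)
  =\tP(\zeta=\infty)/E_0\zeta\to L. \label{eq:L}
\end{align}
The same bound shows that $\tP(j<\zeta<\infty)$ and
$\Pr_0(j<\zeta^+<\infty)$ are at most $C\omega^j$. Split according to
the first index $j$ at which the maximum of $W_0,\ldots,W_{m-1}$
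occurs, and reverse the first $j$ steps. This gives
$$
E_0\max_{j<m}e^{W_j}=\sum_{j<m}\tP(\zeta>j)\,\Pr_0(\zeta^+>m-1-j)
=m(L+o(1)).
$$
Apply Lemma \ref{lem:rev} with $\phi_j=e^{W_j}\mathbf1\{j<m\}$ to get
$$
m\tP(\tau>m)\le\sum_{j<m}E_0[e^{W_j};\tau>j]\le m(L+o(1))E_0\tau.
$$
Since $E_0\tau\ge1$, \eqref{eq:goal} now follows from
\eqref{eq:upper}.

\medskip\noindent{\it Step 5: attainment.} Fix $h\ge0$ and write
$\zeta=\zeta_h$. For either family in Step 2, let
$$
B^*=(B_m\cap\{\zeta>m\})\setminus\bigcup_{m<n\le k}
(B_n\cap\{\zeta=n\}).
$$
For (i), $B^*\subset\{T\le\tau^h\}$. For (ii),
$B^*=\{\zeta>k,\ S_k\ge x+z/t\}$. In both cases,
$$
\Pr_0(B^*)/w\ge\tE[G_m;\zeta>m]-\tE[G_\zeta;m<\zeta\le k].
$$
As $W_\zeta\le0$, we have $\tP(\zeta=n)\le\Pr_0(\zeta=n)$ for finite
$n$. So the subtracted term is at most
$$
C\Pr_0(\zeta>m)+Cu\Pr_0(\zeta>k/2)\le\frac{Cu}kE_0\zeta
=o(t^2)E_0\zeta.
$$
For the same reason, $\tE(\zeta\wedge m)\le m\tP(\zeta>m)+E_0\zeta$.
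The first inequality in \eqref{eq:wald2} then gives
$\tP(\zeta>m,\Omega^c)\le o(1)\tP(\zeta>m)+o(t^2)E_0\zeta$. Hence
\begin{align}
  \Pr_0(B^*)/w\ge(1-o(1))\tP(\zeta=\infty)-o(t^2)E_0\zeta.
  \label{eq:lower}
\end{align}
In Case II with $h=0$, the right side is $(L+o(1))E_0\zeta$ by
\eqref{eq:L}. Since $\tau^0\le\zeta$, this case is complete.

In Case I, let $c_h=DE_0\zeta$, which is finite because $D>0$, and let
$\Delta=-h-W_\zeta$. By Wald's identity, $c_h=h+E_0\Delta$. Also
$0\le\Delta\le|W_\zeta-W_{\zeta-1}|$, so
$$
E_0\Delta^3\le E_0\zeta\,E_0|W_1|^3\le Ctc_h.
$$
Thus $(c_h-h)^3\le Ctc_h$, which forces $c_h\to h$. By the
Cauchy--Schwarz inequality, $E_0\Delta^2\le C\sqrt t\,c_h$. Therefore
$$
\tP(\zeta<\infty)=e^{-h}E_0e^{-\Delta}
\le e^{-h}\bigl(1-E_0\Delta+\tfrac12E_0\Delta^2\bigr)
\le e^{-c_h}+o(c_h),
$$
and \eqref{eq:lower} becomes
\begin{align}
  \Pr_0(B^*)\ge(1-o(1))\,w\,(1-e^{-c_h}). \label{eq:lower1}
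\end{align}
Compare \eqref{eq:lower1} for family (i) with the upper bound
\eqref{eq:goal}. Since $DE_0\tau^h\le c_h$, the rule $\tau^h$ attains
equality, and $DE_0\tau^h\sim c_h\to h$. \qed

\noindent{\it Proof of Lemma \ref{lem:tail}.} By a change of measure,
$$
J_n(y)=\tE[e^{-t(S_n-y)};S_n\ge y]
=\int_0^\infty e^{-z}\,\tP(y\le S_n\le y+z/t)\,dz.
$$
By the Berry--Esseen theorem and $t=O(1)$, the probability in the
integral is at most $C(1+z)/(t\sqrt n)$. Since also $J_n\le1$, the
bound on $J_n$ follows.

Let $n\sim k$ and $y-n\mu=o(\sqrt k)$. We claim that for fixed $z>0$
this probability is asymptotic to $z/(\sqrt{2\pi}\sigma u)$. In Case
I, this holds because the Berry--Esseen error is $O(t/u)=o(1/u)$. In
Case II, use Esseen's theorem that for a nonlattice law the one-term
Edgeworth expansion has uniform error $o(n^{-1/2})$
\citep[Section XVI.4, Theorem 1]{feller}. Its proof needs a third
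order expansion of the characteristic function at 0, and a bound below
1 for its modulus on compact sets that exclude 0. Both are uniform
along our sequence. The first follows from \eqref{eq:eps} and
$\sigma\asymp1$, and the second from convergence to a nonlattice law.
The correction term changes by only $O(1/n)$ across the interval, so
the claim holds. Dominated convergence now gives the asymptotic of
$J_n$.

To treat $\bar J_n$, fix $0\le l\le n$. Bound crossings before time
$n-l$ by \eqref{eq:ville}. For crossings in $[n-l,n]$, condition on
the last $l$ steps. This gives
\begin{align}
  0\le\bar J_n(y)-\tE\bigl[e^{t(\bar S_l-S_l)}J_{n-l}(y-\bar S_l)\bigr]
  \le e^{-l\psi(t)}. \label{eq:split}
\end{align}
By reversal, $\bar S_l-S_l$ has the law of
$M_l=-\min_{0\le j\le l}S_j$. Under $\tP$,
$e^{-(1+\epsilon_0)tS_j}$ is a supermartingale by \eqref{eq:eps}, and
$e^{-W_j}$ is a martingale. Hence
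\begin{gather}
  \tP(tM_\infty\ge z)\le e^{-(1+\epsilon_0)z}, \label{eq:M1}\\
  \tP(M_l\ne M_\infty)\le\tP(S_j\le0\text{ for some }j>l)
  \le e^{-l\psi(t)}. \label{eq:M2}
\end{gather}
By \eqref{eq:M1}, the variables $e^{tM_l}$ are uniformly integrable
over $l$ and $\delta$. Taking $l=\lfloor n/2\rfloor$ in
\eqref{eq:split} gives the bound on $\bar J_n$.

For the asymptotic of $\bar J_n$, take $l=m$. Then
$e^{-m\psi(t)}=o(1/u)$. Under $\tP$,
$\bar S_m-m\mu=O_p(\sqrt m+1/t)=o_p(\sqrt k)$. Thus
$\sqrt{2\pi}\sigma uJ_{n-m}(y-\bar S_m)$ is bounded and tends to 1 in
probability. It remains to show that $\tE e^{tM_m}\to\rho$.

In Case I, Donsker's theorem for triangular arrays shows that
$s\mapsto tS_{\lfloor s/t^2\rfloor}$ converges to standard Brownian
motion with drift 1. By \eqref{eq:M2}, $tM_m$ converges in law to
minus the infimum of that process, which is exponential with rate 2.
So $\tE e^{tM_m}\to2$. In Case II, convergence of the step laws and
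\eqref{eq:M2} show that $tM_m$ converges in law to
$-t_0\inf_n\tilde S_n^\circ$. So $\tE e^{tM_m}\to\rho$. \qed

\subsection{Proofs for power and for the $z$-test} \label{sec:last}
\noindent{\it Proof of Theorem \ref{thm:power}.} In (a),
$\cR\subset\{T\le\tau\}$. The upper bound follows from \eqref{eq:q0},
\eqref{eq:q}, \eqref{eq:transfer} and \eqref{eq:goal}. It is
approached by $\tau^h$ as $h\uparrow c$.

In (b), ${\rm pFDR}\le\alpha$ is equivalent to
$\Pr_a(\cR)\ge Q\Pr_0(\cR)$. Let $Q'=Qe^{-\delta/t}$, and consider the
$\Pr_0$-submartingale
$$
\xi_n=(e^{\delta S_n}-Q')^+
=\frac{Q\delta}t\int_{-1}^\infty e^{\delta z/t}\,
\mathbf1\{S_n\ge x+z/t\}\,dz.
$$
For any procedure with ${\rm pFDR}\le\alpha$,
$$
(1-e^{-\delta/t})\Pr_a(\cR)\le\Pr_a(\cR)-Q'\Pr_0(\cR)
\le E_0\xi_\tau\le E_0\xi_m+E_0[\xi_k;\tau>m].
$$
Uniformly in $z$, \eqref{eq:ville} gives
$\Pr_0(S_m\ge x+z/t)\le o(q_0)e^{-z}$, and Lemma \ref{lem:tail} gives
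$\Pr_0(S_k\ge x+z/t)\le Cq_0e^{-z}$. By \eqref{eq:cond} for family
(ii), dominated convergence and $\delta/t\to0$,
$$
\Pr_a(\cR)\le Qq_0\,[e\,\tP(\tau>m)+o(1)].
$$
The bound \eqref{eq:kl} extends to randomized rules by concavity.
Together with \eqref{eq:q}, it gives the upper bound in (b).

Conversely, fix $0<h<c$ and $0<z_0<1$. Put $Y=t(S_k-x)$,
$\tau=\zeta_h\wedge k$ and $\cR=\{\zeta_h>k,\ Y\ge-z_0\}$. For small
$\delta$, $E\tau\le ck_0$. By \eqref{eq:cond}, \eqref{eq:kl} and
\eqref{eq:lower1}, for each fixed $z$,
$$
\Pr_0(\zeta_h>k,\ Y\ge z)\sim(1-e^{-h})e^{-z}q_0.
$$
Dominated convergence then gives
$$
E_0[Y;\cR]=-z_0\Pr_0(\cR)+\int_{-z_0}^\infty\Pr_0(\zeta_h>k,Y\ge z)\,dz
\sim(1-z_0)\Pr_0(\cR)>0.
$$
Hence $\Pr_a(\cR)=QE_0[e^{\delta Y/t};\cR]\ge Q\Pr_0(\cR)$. The pFDR
is thus at most $\alpha$, and the power is at least
$(1-o(1))e^{z_0}(1-e^{-h})Qq_0$. Let $z_0\uparrow1$ and
$h\uparrow c$. \qed

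\noindent{\it Proof of Proposition \ref{prop:sharp}.} Let $z_\epsilon$
be the upper $\epsilon$-quantile of $N(0,1)$. Take $f_0=N(0,1)$ and
$f_a=N(\delta,1)$, where $\delta$ is the smaller root of
$b/(\sqrt k\delta)+\sqrt k\delta/2=z_\epsilon$. Then
$\{S_k\ge x\}=\{P_i\le\epsilon\}$, so $q_0=\epsilon$. Also
$\sqrt k\delta\sim b/z_\epsilon$, so \eqref{eq:range} holds.

Let $\tau=\zeta_0\wedge k$ and $\cR=\{\zeta_0>k,\ S_k\ge x\}$. By
\eqref{eq:lower1} for family (ii) with $z=h=0$,
$$
\Pr_0(\cR)\ge(1-o(1))q_0DE_0\tau=(1-o(1))\frac{g(\epsilon)}kE_0\tau.
$$
Lemma \ref{lem:design}(b) holds equally under $\Pr_0$, and
$k/V\to0$. Applying it to $\tau$ and $\cR$ completes the proof. \qed

\end{document}
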